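# Solving Robust MDPs at the Cost of Ordinary MDPs by Floor Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordinary discounted Markov decision process (MDP) is a linear program, so it can be solved with logarithmic dependence on the horizon $H=1/(1-\gamma)$. Robust MDPs have no comparable formulation, and it has been open how to make the fastest MDP solvers apply to them. We show that a robust MDP with likelihood or Hellinger uncertainty can be solved to accuracy $\epsilon$ by solving $O(\log^3(H/\epsilon))$ ordinary MDPs. This count does not depend on the numbers of states and actions or on the radii. Polylogarithmic counts also hold for total variation, Jensen–Shannon, every Cressie–Read divergence of order below one, and the Kullback–Leibler divergence with a positive nominal kernel. The reduction covers $(s,a)$-rectangular, $d$-rectangular and $s$-rectangular models. In the $(s,a)$-rectangular case it gives a running time of $\tilde O(S^2A+S^{2.5})$, which is nearly linear for dense instances with $A\ge\sqrt S$. The main tool is a regularizer on the probability that nature sends to the worst value. It stabilizes nature's response, and its bias grows only logarithmically with the horizon.

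## 1 Introduction

A robust MDP (Iyengar, 2005; Nilim & El Ghaoui, 2005) evaluates a policy under the worst transition kernel near a nominal one. Nearness is usually measured by an $f$-divergence. The budget may be assigned to each state-action pair, shared among the actions of a state (Wiesemann et al., 2013), or assigned to latent factors (Ma et al., 2022; Goyal & Grand-Clément, 2023). Model-based robust reinforcement learning needs a planner for such models.

Robust planning has lagged behind ordinary planning in two ways. *Horizon dependence:* one robust Bellman update is often almost as cheap as an ordinary one, but value iteration needs about $H$ updates. Interior-point methods solve ordinary MDPs in time $\tilde O(S^2A+S^{2.5})$, with $H$ appearing only in logarithms (van den Brand et al., 2021). *Lack of convexity:* the robust analogue of the linear program is nonconvex. Grand-Clément & Petrik (2022) posed the problem of bringing robust MDPs within reach of efficient convex solvers. Their own formulation has exponentially large coefficients, and the linear programs of Zhong & Ye (2026) are guaranteed to have polynomial size only at a fixed discount. We study the following form of the problem.

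> *Can a robust MDP be solved at the cost of an ordinary MDP, up to logarithmic factors, at every discount factor?*

We show that it can for a broad family of divergences. Our starting point is the work of Tang, Liu & Xu (2025) on offline learning. They regularize each latent factor of the kernel, which simplifies nature's problem and preserves the linear structure. For total variation (TV), their regularized backup equals $\mathbb E_{\mu^0}\min\{V,V_{\min}+\lambda\}$, so nature's only useful move is to send mass to the worst value. We make that value a separate *floor* state and regularize the mass that each factor sends there. Our contributions are the following.

- We identify a *leakage* property of divergences under which regularizing this one coordinate stabilizes nature's entire response. The bias is logarithmic in $H$, because a trajectory reaches the floor at most once.
- We give an algorithm, Floor-Regularized Scaling (FRS), that solves polylogarithmically many ordinary MDPs. It allows different radii for different factors and tolerates inexact subroutines.
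- We extend the reduction to $s$-rectangular models, whose optimal policies may be randomized, by encoding the shared budget as a search problem inside an ordinary MDP.

**Notations.** The state and action sets are $\mathcal S$ and $\mathcal A$, with sizes $S$ and $A$. We write $\Delta(\cdot)$ for the probability simplex. The floor state is $o\notin\mathcal S$, and $\bar{\mathcal S}=\mathcal S\cup\{o\}$. A function on $\mathcal S$ is extended by zero at $o$, and $V+b$ means that the constant $b$ is added on $\mathcal S$ only. The squared Hellinger distance is $h^2(\mu,\mu')=\sum_{s\in\bar{\mathcal S}}(\sqrt{\mu(s)}-\sqrt{\mu'(s)})^2$.

## 2 Related Work

**Robust planning.** Nilim & El Ghaoui (2005) introduced the likelihood model and solved it by value iteration. Ho et al. (2022, 2026) compute $s$-rectangular Bellman updates quickly by splitting the budget among actions, and we use the same decomposition. Asadi et al. (2026a,b) and Zhong & Ye (2026) prove strongly polynomial bounds for polyhedral sets at a fixed discount. Grand-Clément & Petrik (2022) obtain convexity through entropic regularization and an exponential change of variables. A regularizer paid at every step, such as theirs, can have bias proportional to $H$.

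**Stochastic games.** General rectangular robust MDPs contain discounted games (Asadi et al., 2026a; Suilen & Pérez, 2026). Soleymani & Farina (2026) give a quasipolynomial algorithm for arbitrary $\ell_\infty$ contractions. Polynomial-time algorithms for stochastic games have also been reported; see arXiv:2612.28612 and the account in arXiv:2612.22698. We therefore do not claim polynomial-time solvability as new. Our question is finer: whether robustness costs more than a polylogarithmic factor.

**Techniques.** Freezing one player and solving the remaining MDP goes back to Hoffman & Karp (1966). Our $\ell_\infty$ trust region resembles that of Cohen et al. (2017), and our cancellation of variance terms is related to the total-variance argument of Azar et al. (2013). The multiscale interpolation in Section 4.2 is in the spirit of Hochbaum & Shanthikumar (1990) and Adil et al. (2019). The search problem used there is a variant of McCall's (1970). Bayraksan & Love (2015) classify divergences by whether they can place mass outside the nominal support, a feature that our leakage property strengthens.

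## 3 Problem Formulation

**Divergences.** Let $f$ be convex, nonincreasing and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=\lim_{t\downarrow0}f(t)$. For $\mu^0\in\Delta(\mathcal S)$ and $\mu\in\Delta(\bar{\mathcal S})$, define
$$D(\mu\|\mu^0)=\sum_{s:\,\mu^0(s)>0}\mu^0(s)\,f\big(\mu(s)/\mu^0(s)\big).$$
This is convex in $\mu$, and it is nonnegative by Jensen's inequality. Every $f$-divergence whose generator has finite slope $b$ at infinity takes this form after $b(t-1)$ is subtracted from the generator. We write $D(\mu)$ when $\mu^0$ is clear.

**The $d$-rectangular model.** Rewards satisfy $r(s,a)\in[0,1]$, and $\gamma\in(0,1)$. The nominal kernel is $\sum_{i=1}^d\phi_i(s,a)\mu_i^0$, where $\phi(s,a)$ is a probability vector and $\mu_i^0\in\Delta(\mathcal S)$. The Bellman operator is
$$(\mathcal TV)(s)=\max_a\Big\{r(s,a)+\gamma\sum_i\phi_i(s,a)\min_{\substack{\mu\in\Delta(\mathcal S)\\ D(\mu\|\mu_i^0)\le\rho_i}}\big[\mathbb E_\mu V+\lambda D(\mu\|\mu_i^0)\big]\Big\}.\tag{1}$$
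Here $\lambda\ge0$ and $\rho_i\in[0,\infty]$, with $\rho_i$ finite if $\lambda=0$. Setting $\lambda=0$ gives uncertainty sets. Setting $\rho_i=\infty$ gives the discounted version of the regularized model of Tang et al. (2025). One-hot features give the $(s,a)$-rectangular model.

**The $s$-rectangular model.** The actions at state $s$ share a finite budget $\rho_s>0$:
$$(\mathcal TV)(s)=\max_{\pi\in\Delta(\mathcal A)}\ \min_{\substack{\mu_a\in\Delta(\mathcal S)\\ \sum_aD(\mu_a\|\mu^0_{s,a})\le\rho_s}}\ \sum_a\pi_a\big[r(s,a)+\gamma\mathbb E_{\mu_a}V\big].\tag{2}$$

In both models $\mathcal T$ is a monotone $\gamma$-contraction. Its fixed point $V^\star\in[0,H]^{\mathcal S}$ is the optimal robust value. We need one property of the divergence.

**Assumption 3.1 (Leakage).** There are $\kappa\ge1$ and $\zeta=2^{-L}$, with $L$ an integer and $\kappa\zeta H\le2^{-13}$, such that the following holds. For every nominal $\mu^0$ in the model and all $\mu,\mu'\in\Delta(\bar{\mathcal S})$, some $\nu\in\Delta(\bar{\mathcal S})$ satisfies
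$$\nu\le\frac{\mu+\mu'}2\ \text{ on }\mathcal S,\qquad D(\nu)\le\frac{D(\mu)+D(\mu')}2,\qquad h^2(\mu,\mu')\le\kappa\big(\nu(o)+\zeta\big).\tag{3}$$

In words, if nature can afford two very different distributions, it can also afford to send substantial mass to the floor.

**Proposition 3.2.** For every $\zeta\in(0,1/8]$, property (3) holds with the following values of $\kappa$.

| Divergence | $f(t)$ | $\kappa$ |
|---|---|---|
| Likelihood, $\mathrm{KL}(\mu^0\Vert\mu)$ | $-\log t$ | $16$ |
| Cressie–Read, $k<1$, $k\ne0$ | $\frac{1-t^k}{k(1-k)}$ | $8\max\{2,\frac1{1-k}\}$ |
| Jensen–Shannon | $t\log\frac t{1+t}+\log\frac4{1+t}$ | $8+8\log(1+1/\zeta)$ |
| $\mathrm{KL}(\mu\Vert\mu^0)$, with $\mu^0\ge p_{\min}>0$ | $t\log t-(t-1)\log\frac e{p_{\min}}$, held constant for $t\ge\frac1{p_{\min}}$ | $8\log\frac{1+1/\zeta}{p_{\min}}$ |
| TV | $(1-t)_+$ | $4$ |

On $\Delta(\mathcal S)$, each row agrees with the usual divergence up to a constant factor. The orders $k=1/2$ and $k=-1$ give the Hellinger and Neyman $\chi^2$ divergences.

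**Computational goal.** Given $\epsilon\in(0,1/2]$, we seek $\hat V$ with $\|\hat V-V^\star\|_\infty\le\epsilon$. By the standard contraction argument, a policy that is greedy for $\hat V$ loses at most $2H\epsilon$. Running times count arithmetic operations, comparisons and evaluations of $f$.

## 4 Floor-Regularized Scaling (FRS)

Define the concave, nondecreasing function
$$\psi(x)=\sum_{l=0}^L\min\{x,2^{-l}\},\qquad\text{so that}\qquad 0\le\psi(x)\le(L+1)x.$$
For a nominal $\mu^0$, a radius $\rho$, a penalty $\lambda$ and a scale $\tau\ge0$, let
$$J(\mu;V)=\mathbb E_\mu V+\lambda D(\mu)-\tau\psi(\mu(o)),\qquad \sigma(V)=\min_{\mu\in\Delta(\bar{\mathcal S}),\ D(\mu)\le\rho}J(\mu;V).\tag{4}$$
A *$\delta$-backup* returns a feasible $\mu$ with $J(\mu;V)\le\sigma(V)+\delta$.

Let $c\in[0,H]$ be a guess for $c^\star=\min_sV^\star(s)$. We obtain an operator $\mathcal T_{c,\tau}$ from (1) or (2) by three changes:

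- The reward becomes $r_c=r-c/H$.
- Nature chooses distributions on $\bar{\mathcal S}$.
- Each $\mathbb E_\mu V$ becomes $\mathbb E_\mu V-\tau\psi(\mu(o))$.

This operator is monotone, and $\mathcal T_{c,\tau}(V+b)\le\mathcal T_{c,\tau}V+\gamma b$ for $b\ge0$. It is therefore a $\gamma$-contraction. Let $V_{c,\tau}$ be the fixed point of $V\mapsto(\mathcal T_{c,\tau}V)_+$.

We call $V$ a *$\tau$-supersolution* if $V\ge0$ and $\mathcal T_{c,\tau}V\le V$. The function $V_{c,\tau}$ is the smallest $\tau$-supersolution. The next two results relate it to $V^\star$.

**Proposition 4.1 (Locating the floor).** If $c\ge c^\star$, then $\min V_{c,0}=0$. If $c\le c^\star$, then
$$\min V_{c,0}\ge(c^\star-c)/H\qquad\text{and}\qquad V^\star-(c^\star-c)\le V_{c,0}+c\le V^\star.$$

**Proposition 4.2 (Regularization bias).** If $V$ is a $\tau$-supersolution, then $V+(L+1)\tau$ is a $0$-supersolution. Moreover,
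$$V_{c,\tau}\le V_{c,0}\le V_{c,\tau}+(L+1)\tau.$$

Algorithm 1 approximates $V_{c,0}$ to accuracy $\epsilon_0=\epsilon/(2H)$. Each *round* solves a *local MDP*. This is an ordinary cost-minimization MDP in which $o$ is absorbing and has zero cost.

**Algorithm 1: FRS$(c)$**

1. Set $\bar V\leftarrow H$ and $\tau\leftarrow H$.
2. While $2(L+3)\tau>\epsilon_0$, run the following stage.
   - Set $\eta\leftarrow\tau/(128\kappa)$, $\delta\leftarrow\zeta\tau$ and $V\leftarrow\bar V+\tau$.
   - Repeat $\lceil768\kappa(L+2)\rceil$ times: build the local MDP at $V$, compute $\hat Z$ within $\delta$ of its optimal cost at every state of $\mathcal S$, and set $V\leftarrow V-\hat Z+5H\delta$.
   - Set $\bar V\leftarrow V+(L+1)\tau$ and $\tau\leftarrow\tau/2$.
3. Return $\bar V$.

The full method bisects on $c$, starting from $[c_-,c_+]=[0,H]$. At the midpoint $c$, it sets $c_-\leftarrow c$ if $\min\mathrm{FRS}(c)>\epsilon_0$, and $c_+\leftarrow c$ otherwise. Once $c_+-c_-\le\epsilon/2$, it outputs $\hat V=\mathrm{FRS}(c_-)+c_-$.

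### 4.1 FRS with $d$-Rectangular Uncertainty

Compute a $\delta$-backup $\hat\mu_i$ at $V$ for each factor, and let $J_i$ be that factor's objective in (4). The local MDP has discount $\gamma$. At state $s$, action $a$ has cost and transition
$$g(s,a)=V(s)-r_c(s,a)-\gamma\sum_i\phi_i(s,a)J_i(\hat\mu_i;V),\qquad P_{s,a}=\sum_i\phi_i(s,a)\hat\mu_i.$$
An additional *stop* action costs $\min\{\eta,V(s)\}$ and leads to $o$.

**Remark 4.3.** Because the regularizer acts on factors, the local kernel is linear in the original features. The stop action limits the size of each update, which keeps the frozen responses $\hat\mu_i$ accurate.

### 4.2 FRS with $s$-Rectangular Uncertainty

Here the local MDP must also let nature move budget between actions. Set
$$R=\|V\|_\infty+(L+3)\tau+1,\qquad\theta=\frac{\delta}{AR},\qquad\gamma'=1-\frac{\theta^2}6.$$
Fix a state $s$, and write $\rho=\rho_s$ and $\lambda_0=\delta/\rho$. For each action define
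$$Q_a(\mu;V)=r_c(s,a)+\gamma\big[\mathbb E_\mu V-\tau\psi(\mu(o))\big],\qquad q_a(x)=\min_{D(\mu\|\mu^0_{s,a})\le x}Q_a(\mu;V).$$
The function $q_a$ is convex and nonincreasing on $[0,\rho]$, and it varies by at most $R$.

**Allocation.** Say that a radius $x$ *passes* if the $\delta$-backup with radius $x$ and no penalty returns $\mu$ with $Q_a(\mu;V)\le V(s)-\delta$. Bisect $[0,\rho]$, moving the right endpoint to passing midpoints and the left endpoint to failing ones. Stop at width at most $\theta\rho/A$, and call the right endpoint $\hat x_a$.

**Interpolation.** Form a grid consisting of $\hat x_a$ and the points
$$\hat x_a+2^{-l}(b-\hat x_a),\qquad b\in\{0,\rho\},\quad 0\le l\le\lceil\log_2(1/\theta)\rceil.$$
Compute a $\delta$-backup at each grid point, reusing the passing one at $\hat x_a$. Among the backups at grid points up to $x$, let $\mu_x$ be one with the smallest $Q_a$. Set
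$$y_x=Q_a(\mu_x;V)+\delta(1-x/\rho).$$

An *option* $j$ for action $a$ is an edge of the lower convex envelope of the points $(x,y_x)$, together with one of its endpoints $x_j$. Write the edge's line as $x\mapsto\ell_j-\lambda_jx$. By construction, $\lambda_j\ge\lambda_0$. Set
$$\mu_j=\mu_{x_j},\qquad g_j=V(s)+\lambda_j\hat x_a-\ell_j,\qquad\beta_j=\lambda_0/\lambda_j.$$

**Local MDP.** The states are $\bar{\mathcal S}\cup(\mathcal S\times\mathcal A)$, and the discount is $\gamma'$. Any probability not assigned below goes to $o$.

| State | Action | Cost | Transition |
|---|---|---|---|
| $s$ | stop | $\min\{\eta,V(s)\}$ | to $o$ |
| $s$ | draw | $\lambda_0(\rho-\sum_a\hat x_a)/A$ | to $(s,a)$, with $a$ uniform |
| $(s,a)$ | skip | $\lambda_0\hat x_a$ | to $s$ |
| $(s,a)$ | option $j$ | $\beta_jg_j$ | to $s$ with probability $1-\beta_j$; according to $\mu_j$ with probability $\beta_j\gamma$ |

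**Remark 4.4.** The controller draws an action at random and then accepts it or draws again. The acceptance probabilities encode a randomized policy. The Bellman inequality for *draw* encodes nature's budget constraint.

## 5 Complexity Analysis

### 5.1 Number of Ordinary MDPs

**Theorem 5.1.** Suppose Assumption 3.1 holds, and let $\iota=L+\log(1/\epsilon)$. The method of Section 4 returns $\hat V$ with $\|\hat V-V^\star\|_\infty\le\epsilon$ after $O(\kappa\iota^3)$ rounds. Each round solves one ordinary MDP to an accuracy $\delta\ge2^{-O(\iota)}$.

- **($d$-rectangular)** A round uses $d$ backups. Its MDP has $S+1$ states, $A+1$ actions and discount $\gamma$.
- **($s$-rectangular)** A round uses $O(SA(\iota+\log A))$ backups. Its MDP has $S(A+1)+1$ states and $O(\iota+\log A)$ actions per state, and $\log\frac1{1-\gamma'}=O(\iota+\log A)$.

**Remark 5.2.** At scale $\tau$, the error starts at $O(L\tau)$. Each round reduces the *maximum* error by $\Omega(\tau/\kappa)$ until it is at most $2\tau$. Progress in the maximum norm is what removes the dependence on $S$.

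### 5.2 Running Time

**Corollary 5.3.** In both models, the number of ordinary MDPs is

- $O(\log^3(H/\epsilon))$ for likelihood, Hellinger, Neyman $\chi^2$, TV, and any fixed Cressie–Read order $k<1$;
- $O(\log^4(H/\epsilon))$ for Jensen–Shannon;
- $O(\log^4(H/(\epsilon p_{\min})))$ for KL, when all nominal probabilities are at least $p_{\min}$.

For these divergences, $\hat V$ can be computed in expected time $\tilde O(S^2A+S^{2.5})$ under $(s,a)$-rectangularity and $\tilde O((SA)^{2.5})$ under $s$-rectangularity. Here $\tilde O$ hides polylogarithmic factors in $S$, $A$, $H$, $1/\epsilon$, $1+\lambda$, the reciprocal of the smallest positive radius, and $1/p_{\min}$ in the KL case.

With a KL penalty and $\rho_i=\infty$, the inner minimum in (1) is $-\lambda\log\mathbb E_{\mu_i^0}e^{-V/\lambda}$. The corollary therefore also covers recursive entropic risk with a positive kernel. The table compares our bounds with earlier guarantees.

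| Method | Scope | Guarantee |
|---|---|---|
| Value iteration (Nilim & El Ghaoui, 2005; Ho et al., 2026) | rectangular sets | $O(H\log(H/\epsilon))$ Bellman updates |
| Asadi et al. (2026a,b); Zhong & Ye (2026) | polyhedral sets | exact; strongly polynomial at fixed $\gamma$ |
| Grand-Clément & Petrik (2022) | rectangular sets | one convex program with exponentially large coefficients |
| General fixed-point methods (Section 2) | rectangular sets | quasipolynomial or polynomial in $S$ and $\log(H/\epsilon)$ |
| **FRS** | divergences of Proposition 3.2 | **polylogarithmically many ordinary MDPs** |

### 5.3 A Barrier to Further Extension

Our results do not cover Pearson's $\chi^2$ divergence, KL with zero nominal probabilities, or sets restricted to the nominal support. A standard embedding shows what such an extension would require.

**Proposition 5.4.** Consider a discounted game with state rewards, in which each state's successor is chosen by the maximizer, by the minimizer, or at random. Its Bellman operator is that of an $(s,a)$-rectangular robust MDP on the same states, with either KL or Pearson $\chi^2$ balls.

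*Proof.* Use radius zero at maximizer and random states. At a minimizer state with $m$ successors, use one action whose nominal distribution is uniform on them. The KL ball of radius $\log m$ and the $\chi^2$ ball of radius $m-1$ both consist of exactly the distributions on those successors. ∎

Extending Corollary 5.3 to these cases would thus solve such games with polylogarithmically many ordinary MDPs. We know of no such algorithm, and we do not rule one out.

## 6 Conclusion

Regularizing the mass that each factor sends to the worst value reduces a broad family of robust MDPs to polylogarithmically many ordinary MDPs. Fast high-accuracy MDP solvers therefore apply to likelihood, Hellinger and positive-kernel KL models, including $s$-rectangular ones. The reduction is an adaptive sequence of linear programs, and it does not give a single compact convex formulation. We have not optimized its constants or tested it numerically.

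## A Proof of Properties of the Floor Model

### A.1 Proof of Proposition 3.2

**TV.** On $\mathcal S$, set $\nu=\frac12(\min\{\mu,\mu^0\}+\min\{\mu',\mu^0\})$, and put the remaining mass on $o$. Then $D(\nu)=\nu(o)=\frac12(D(\mu)+D(\mu'))$. Also,
$$h^2(\mu,\mu')\le\|\mu-\mu'\|_1\le2D(\mu)+2D(\mu')=4\nu(o).$$

**A criterion for smooth generators.** Suppose that some $K\ge2$ satisfies
$$-f'(t)\le K(t+\zeta)f''(t)\tag{5}$$
throughout the interior of the range of possible ratios. We show that (3) holds with $\kappa=8K$.

Let $u=1-1/K\in[1/2,1)$. By (5), the function $f'(t)(t+\zeta)^{1-u}$ is nondecreasing. Hence $f$ is a convex function of $(t+\zeta)^u$. Write $M_u$ for the power mean of order $u$ of $t+\zeta$ and $t'+\zeta$, and let $t''=M_u-\zeta\ge0$. Then $f(t'')\le\frac12(f(t)+f(t'))$.

Hölder's inequality and the weighted AM–GM inequality give
$$M_u\le M_{1/2}^{(1-u)/u}M_1^{(2u-1)/u}\le\tfrac{1-u}uM_{1/2}+\tfrac{2u-1}uM_1.$$
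Therefore
$$\frac{t+t'}2-t''\ \ge\ \frac{M_1-M_{1/2}}K=\frac{(\sqrt{t+\zeta}-\sqrt{t'+\zeta})^2}{4K}.$$
Since $\sqrt{t+\zeta}-\sqrt t\in[0,\sqrt\zeta]$, it follows that
$$(\sqrt t-\sqrt{t'})^2\le8K\Big(\frac{t+t'}2-t''\Big)+2\zeta.\tag{6}$$

On the support of $\mu^0$, take $t=\mu(s)/\mu^0(s)$ and $t'=\mu'(s)/\mu^0(s)$, and set $\nu(s)=t''\mu^0(s)$. Put all remaining mass on $o$. This gives the first two parts of (3). For the third, sum (6) with weights $\mu^0(s)$, and use $(\sqrt\mu-\sqrt{\mu'})^2\le\mu+\mu'$ on the rest of $\bar{\mathcal S}$. The result is $h^2(\mu,\mu')\le8K\nu(o)+2\zeta$.

**Checking the criterion.** For Cressie–Read, $-f'/f''=t/(1-k)$, and the likelihood case is $k=0$. For the other two cases we use
$$t\log(1+1/t)\le(t+\zeta)\log(1+1/\zeta).$$
This is immediate for $t\ge\zeta$, and it follows for $t<\zeta$ because the left side is increasing. For Jensen–Shannon,
$$-f'/f''=t(1+t)\log(1+1/t)\le t+t\log(1+1/t).$$
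For KL, all ratios are at most $1/p_{\min}$, and on that range
$$-f'/f''=t\log\frac1{p_{\min}t}\le t\log\frac1{p_{\min}}+t\log(1+1/t).$$
These bounds give the stated constants. ∎

### A.2 Proof of Proposition 4.1

Let $U=V^\star-c^\star\ge0$, and choose $s^\star$ with $U(s^\star)=0$. Moving the mass $\mu(o)$ to $s^\star$ leaves $\mathbb E_\mu U$ unchanged. It does not increase $D(\mu)$, because $f$ is nonincreasing. Hence $\mathcal T_{c^\star,0}U=\mathcal TU-c^\star/H=U$. With $b=c^\star-c$, this gives $\mathcal T_{c,0}U=U+b/H$.

If $b\le0$, then $U$ is a $0$-supersolution. Thus $0\le V_{c,0}\le U$, and $V_{c,0}(s^\star)=0$.

If $b\ge0$, monotone iteration from $U$ gives $V_{c,0}\ge U+b/H$. Also, $\mathcal T_{c,0}(U+b)\le U+b/H+\gamma b=U+b$, so $V_{c,0}\le U+b$. Both claims follow. ∎

### A.3 Proof of Proposition 4.2

Let $b=(L+1)\tau$. For every $\mu$,
$$\mathbb E_\mu(V+b)=\mathbb E_\mu V+b-b\mu(o)\le\mathbb E_\mu V-\tau\psi(\mu(o))+b.$$
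Thus $\mathcal T_{c,0}(V+b)\le\mathcal T_{c,\tau}V+\gamma b\le V+b$. Taking $V=V_{c,\tau}$ gives the upper bound on $V_{c,0}$. The lower bound follows from $\mathcal T_{c,\tau}\le\mathcal T_{c,0}$. ∎

## B Proof of Theorem 5.1

Fix $c$ and a stage $\tau$, and write $T=\mathcal T_{c,\tau}$. Call $V$ *admissible* if $V\ge0$ and $TV\le V-3\delta$.

A *test triple* consists of a function $G:\mathcal S\to[0,4\eta]$ and numbers $z\in[0,4\eta]$ and $B\ge\tau$. Recalling that $G(o)=0$, define on all of $\bar{\mathcal S}$
$$\Gamma=G+\frac{(G-z)^2}{32\eta}.$$

The following three lemmas are proved in Appendix C. The first says that nature gains little more than a variance term by revising its response.

**Lemma B.1 (Stability).** Consider (4) with any radius and penalty. Let $V\ge0$, and let $\hat\mu$ be feasible with finite objective. For every test triple,
$$\sigma(V-G-B)\ge2\sigma(V)-J(\hat\mu;V)-\delta-B-\mathbb E_{\hat\mu}\Gamma.$$

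**Lemma B.2 (Local MDP).** Let $V$ be admissible. In either model, the optimal cost $Z$ of the local MDP, restricted to $\mathcal S$, has two properties.

(i) It satisfies $0\le Z\le\min\{\eta,V\}$ and $T(V-Z)\le V-Z$.

(ii) If $Z(s)<\min\{\eta,V(s)\}$, there are $g\ge0$ and $P\in\Delta(\bar{\mathcal S})$ such that $Z(s)\ge g+\gamma\mathbb E_PZ-\delta$ and, for every test triple,
$$T(V-G-B)(s)\ge V(s)-3g-13\delta-B-\gamma\mathbb E_P\Gamma.$$

**Lemma B.3 (Progress).** Let $V$ be admissible, and let $E=\max(V-V_{c,\tau})$. Then $V^+=V-\hat Z+5H\delta$ is admissible, and
$$\max(V^+-V_{c,\tau})\le\max\{2\tau,\ E-\eta/2\}.$$

*Proof of Theorem 5.1.* We claim that each stage starts with a $0$-supersolution $\bar V\le V_{c,0}+2(L+3)\tau$. This holds initially, since $\mathcal T_{c,0}H\le1+\gamma H=H$.

Suppose it holds at the start of a stage. Then $V=\bar V+\tau$ satisfies $TV\le V-\tau/H\le V-3\delta$, so $V$ is admissible. By Proposition 4.2, $V-V_{c,\tau}\le(3L+8)\tau$. Since $\eta/2=\tau/(256\kappa)$, Lemma B.3 shows that the stage's rounds end with a $\tau$-supersolution $V\le V_{c,\tau}+2\tau$. By Proposition 4.2, the new $\bar V$ is a $0$-supersolution with $\bar V\le V_{c,0}+(L+3)\tau$. Halving $\tau$ restores the claim. Therefore
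$$V_{c,0}\le\mathrm{FRS}(c)\le V_{c,0}+\epsilon_0.$$

Now consider the bisection. If $\min\mathrm{FRS}(c)>\epsilon_0$, then $\min V_{c,0}>0$, and Proposition 4.1 gives $c<c^\star$. Otherwise $\min V_{c,0}\le\epsilon_0$, and the same proposition gives $c^\star\le c+\epsilon/2$. So $c_-\le c^\star\le c_++\epsilon/2$ throughout. At termination $0\le c^\star-c_-\le\epsilon$, and Proposition 4.1 yields $-\epsilon\le\hat V-V^\star\le\epsilon_0$.

Assumption 3.1 implies $\log_2H\le L$. Hence there are $O(\iota)$ bisection steps, $O(\iota)$ stages per step, and $O(\kappa L)$ rounds per stage. Throughout, $\|V\|_\infty=O(LH)$ and $\tau>\epsilon_0/(2L+6)$. This gives $\delta\ge2^{-O(\iota)}$ and $\log(1/\theta)=O(\iota+\log A)$, from which the size bounds follow. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma B.1

We first show that for $x,x'\in[0,1]$ and $\frac{x+x'}2\le y\le1$,
$$2\psi(y)-\psi(x)-\psi(x')\ge\frac{y-\zeta}2-x.\tag{7}$$
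Each level $l$ in the definition of $\psi$ contributes a nonnegative amount to the left side, by concavity and monotonicity. This proves (7) when $y<\zeta$. Otherwise some level satisfies $y/2<2^{-l}\le y$, and it contributes at least $2\cdot2^{-l}-x-2^{-l}\ge y/2-x$.

Take any feasible $\mu$ with finite objective, and apply (3) to $\mu$ and $\hat\mu$. The resulting $\nu$ is feasible, and $\nu(o)\ge\frac12(\mu(o)+\hat\mu(o))$. Let $\beta=\tau/(2\kappa)=64\eta$. Using $V\ge0$, then (7) and (3),
$$
\begin{aligned}
J(\mu;V)+J(\hat\mu;V)-2J(\nu;V)&\ge\tau\big[2\psi(\nu(o))-\psi(\mu(o))-\psi(\hat\mu(o))\big]\\
&\ge\beta h^2(\mu,\hat\mu)-\delta-\tau\mu(o).
\end{aligned}
$$
We have $J(\nu;V)\ge\sigma(V)$, and
$$J(\mu;V-G-B)=J(\mu;V)-\mathbb E_\mu G-B+B\mu(o).$$
Since $B\ge\tau$, these combine to
$$J(\mu;V-G-B)\ge2\sigma(V)-J(\hat\mu;V)-\delta-B-\big[\mathbb E_\mu G-\beta h^2(\mu,\hat\mu)\big].\tag{8}$$

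For $|v|\le\beta/2$ and real $x,y$, maximizing over $x$ gives
$$x^2v-\beta(x-y)^2\le y^2\frac{\beta v}{\beta-v}\le y^2\Big(v+\frac{2v^2}\beta\Big).$$
Apply this with $x=\sqrt{\mu(s)}$, $y=\sqrt{\hat\mu(s)}$ and $v=G(s)-z$, and sum over $\bar{\mathcal S}$. The bracket in (8) is then at most $\mathbb E_{\hat\mu}\Gamma$. Minimizing over $\mu$ completes the proof. ∎

### C.2 Proof of Lemma B.2: The $d$-Rectangular Case

Admissibility and the accuracy of the backups give $g(s,a)\ge0$. Together with the stop action, this yields $0\le Z\le\min\{\eta,V\}$. Letting nature use the $\hat\mu_i$ gives
$$T(V-Z)(s)\le V(s)-\min_a\big[g(s,a)+\gamma\mathbb E_{P_{s,a}}Z\big]\le V(s)-Z(s),$$
which proves (i).

In case (ii), some action $a$ satisfies $Z(s)=g+\gamma\mathbb E_PZ$ with $g=g(s,a)$ and $P=P_{s,a}$. Apply Lemma B.1 to each factor, using $\sigma_i(V)\ge J_i(\hat\mu_i;V)-\delta$. Averaging with weights $\phi_i(s,a)$ gives
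$$T(V-G-B)(s)\ge V(s)-g-3\delta-B-\gamma\mathbb E_P\Gamma,$$
which implies the claim. ∎

### C.3 Proof of Lemma B.2: The $s$-Rectangular Case

Fix a state $s$.

**Step 1: the costs are nonnegative.** Nature's feasible set is compact and convex, and its objective is convex and continuous. The minimax theorem and admissibility therefore give budgets $x_a^\star$ with $\sum_ax_a^\star\le\rho$ and $q_a(x_a^\star)\le V(s)-3\delta$.

For $x\ge(1-\theta)x_a^\star$, convexity and monotonicity give
$$q_a(x)\le q_a(x_a^\star)+\theta R\le V(s)-2\delta.$$
Every such radius passes, including $\rho$. So $\hat x_a$ passes, and $\hat x_a\le(1-\theta)x_a^\star+\theta\rho/A$. Summing gives $\sum_a\hat x_a\le\rho$.

For every grid point $x$ and option $j$, the construction gives
$$Q_a(\mu_x;V)\le y_x\le q_a(x)+2\delta,\qquad \ell_j\le y_x+\lambda_jx,\qquad y_{\hat x_a}\le V(s).\tag{9}$$
Hence $g_j\ge0$. All costs are nonnegative, so $0\le Z\le\min\{\eta,V\}$ on $\mathcal S$.

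**Step 2: the draw action enforces the budget.** Define
$$u_j=\frac{g_j+\gamma\mathbb E_{\mu_j}Z-Z(s)}{\lambda_j},\qquad \bar u_a=\min\{\hat x_a,\ \min_ju_j\},$$
where $j$ ranges over the options for $a$. Let $x_a'=\hat x_a-\bar u_a\ge0$ and $\rho'=\rho-\sum_ax_a'$.

If the discount $\gamma'$ is omitted, the one-step cost-to-go at $(s,a)$ is $Z(s)+\lambda_0\hat x_a$ for *skip* and $Z(s)+\lambda_0u_j$ for option $j$. Restoring the discount lowers each by at most $(1-\gamma')\eta$. Thus the cost-to-go $C$ of *draw* satisfies
$$\gamma'\big[Z(s)+\lambda_0\rho'/A-(1-\gamma')\eta\big]\le C\le Z(s)+\lambda_0\rho'/A.$$
Since $Z(s)\le C$, we obtain $\rho'\ge0$.

In case (ii), $Z(s)=C$, and so $\lambda_0\rho'/A\le3(1-\gamma')\eta$. Using $\eta\le R$ and the definitions of $\lambda_0$, $\theta$ and $\gamma'$,
$$\rho'\le\theta\rho/2.\tag{10}$$

**Step 3: proof of (i).** Each $x_a'$ lies in $[0,\rho]$, so it is a convex combination of the endpoints of some edge. Write that edge's line as $\ell_j-\lambda_jx$, and let $\mu$ be the same combination of the two endpoint distributions. Convexity gives $D(\mu)\le x_a'$ and $Q_a(\mu;V)\le\ell_j-\lambda_jx_a'$.

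Averaging $\bar u_a\le u_j$ over the edge's two options gives
$$\lambda_j(\hat x_a-x_a')\le V(s)+\lambda_j\hat x_a-\ell_j+\gamma\mathbb E_\mu Z-Z(s).$$
It follows that $Q_a(\mu;V-Z)\le V(s)-Z(s)$. These responses use total budget at most $\rho$, which proves (i).

**Step 4: a randomized action.** Assume we are in case (ii). Let $I=\{a:x_a'>0\}$. For each $a\in I$, let $j=j(a)$ be an option attaining $\bar u_a$, and set $w=\sum_{a\in I}1/\lambda_j$.

By (9), $\ell_j\le y_0$. Therefore
$$\lambda_jx_a'=\ell_j-V(s)-\gamma\mathbb E_{\mu_j}Z+Z(s)\le y_0+\eta\le R.$$
Together with (10), this gives $\rho/2\le\sum_ax_a'\le wR$. Thus $w\ge\rho/(2R)$, and $I$ is nonempty. With sums over $a\in I$, define
$$\pi_a=\frac1{w\lambda_j},\qquad P=\sum\pi_a\mu_j,\qquad g=\sum\pi_ag_j+\frac{\rho-\sum\hat x_a}w\ \ge\ \sum\pi_ag_j\ \ge\ 0.$$
Substituting the definitions yields
$$g+\gamma\mathbb E_PZ-Z(s)=\frac{\rho'}w\le\theta R\le\delta,\qquad\quad\sum\pi_a\ell_j-\frac\rho w=V(s)-g.\tag{11}$$
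The first relation is the first claim of (ii).

**Step 5: the interpolation error.** Fix $a\in I$, and let $\Psi(x)=q_a(x)+\lambda_jx$. By (9), $\Psi\ge\ell_j-2\delta$ on the grid, and $\Psi(\hat x_a)\le\ell_j+g_j$. Every $x\in[0,\rho]$ falls into one of two cases.

- Some grid point has the form $\hat x_a+v(x-\hat x_a)$ with $v\in[1/2,1]$. Convexity gives $\ell_j-2\delta\le v\Psi(x)+(1-v)(\ell_j+g_j)$, so $\Psi(x)\ge\ell_j-g_j-4\delta$.
- Some grid point lies in $[x,x+\theta\rho]$. Monotonicity of $q_a$ gives $\Psi(x)\ge\ell_j-2\delta-\lambda_j\theta\rho$.

Now take (4) with radius $\rho$ and penalty $\lambda_j/\gamma$. The two cases show that
$$r_c(s,a)+\gamma\sigma(V)\ge\ell_j-g_j-4\delta-\lambda_j\theta\rho.$$
Also, $r_c(s,a)+\gamma J(\mu_j;V)\le y_{x_j}+\lambda_jx_j=\ell_j$. Let $W=V-G-B$. By Lemma B.1, every $\mu$ with $D(\mu)\le\rho$ satisfies
$$Q_a(\mu;W)+\lambda_jD(\mu)\ge\ell_j-2g_j-9\delta-2\lambda_j\theta\rho-B-\gamma\mathbb E_{\mu_j}\Gamma.\tag{12}$$

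**Step 6: proof of (ii).** Let $(\mu_a)$ be any feasible choice of nature. Average (12) with weights $\pi_a$. Since $\pi_a\lambda_j=1/w$,
$$\sum\pi_a\lambda_jD(\mu_a)\le\frac\rho w,\qquad\quad\sum2\pi_a\lambda_j\theta\rho\le\frac{2A\theta\rho}w\le4\delta.$$
Using (11) and $\sum\pi_ag_j\le g$, we conclude that
$$\sum\pi_aQ_a(\mu_a;W)\ge V(s)-3g-13\delta-B-\gamma\mathbb E_P\Gamma.$$
This holds for every choice of nature, so it is a lower bound on $TW(s)$. ∎

### C.4 Proof of Lemma B.3

Let $U=V-Z$. By Lemma B.2(i), $U\ge0$ and $TU\le U$. We have
$$U+(5H-1)\delta\le V^+\le U+(5H+1)\delta.$$
Thus $V^+\ge0$. Since $\gamma H=H-1$, we also have $TV^+\le U+(5H-4)\delta\le V^+-3\delta$. So $V^+$ is admissible.

To bound the error, we construct an approximate lower bound on $V_{c,\tau}$. Let $\omega(y)=4y-y^2/(2\eta)$ on $[0,\eta]$. Its slope lies in $[3,4]$, and $\omega(\eta)=3.5\eta$. Set
$$G=\omega(Z),\qquad B=\max\{\tau,\ E-3.5\eta\},\qquad W=V-G-B.$$
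If $Z(s)=\eta$, then $W(s)\le V(s)-E\le V_{c,\tau}(s)$. If $Z(s)=V(s)$, then $W(s)\le0\le V_{c,\tau}(s)$.

At any other state, take $g$ and $P$ from Lemma B.2(ii). Let $Y$ equal $Z(s')$, where $s'\sim P$, with probability $\gamma$, and let $Y=0$ otherwise. Put $m=\mathbb EY=\gamma\mathbb E_PZ$ and $z=\omega(m)$. Since $\omega$ is quadratic and 4-Lipschitz,
$$\gamma\mathbb E_PG=\omega(m)-\frac{\operatorname{Var}Y}{2\eta},\qquad\quad\frac{\gamma\mathbb E_P(G-z)^2}{32\eta}\le\frac{\operatorname{Var}Y}{2\eta}.$$
The variance terms cancel, leaving $\gamma\mathbb E_P\Gamma\le\omega(m)$.

Next, $Z(s)-m\ge g-\delta$ and the slope bounds give $\omega(Z(s))-\omega(m)\ge3g-4\delta$. Lemma B.2(ii) now yields
$$TW(s)\ge V(s)-3g-13\delta-B-\omega(m)\ge W(s)-17\delta.\tag{13}$$

Let $M=\max(W-V_{c,\tau})$. If $M>0$, it is attained at a state where (13) holds. At that state,
$$W(s)\le TV_{c,\tau}(s)+\gamma M+17\delta\le V_{c,\tau}(s)+\gamma M+17\delta.$$
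Hence $M\le17H\delta$. Finally, $\omega(y)-y\le2.5\eta$ on $[0,\eta]$, so
$$V^+-V_{c,\tau}\le B+2.5\eta+23H\delta=\max\{\tau+2.5\eta,\ E-\eta\}+23H\delta.$$
Assumption 3.1 gives $23H\delta\le\eta/2$. Since $3\eta\le\tau$, the lemma follows. ∎

## D Proof of Corollary 5.3

Choose the smallest integer $L\ge3$ for which the constant in Proposition 3.2 satisfies $\kappa2^{-L}H\le2^{-13}$. Then $L=O(\log(2H))$, with an additional $O(\log\log(3/p_{\min}))$ for KL. Theorem 5.1 gives the stated numbers of MDPs. It remains to bound the time for one round.

**Lemma D.1.** Let $F$ and $C$ be convex on a convex set, with $C\ge-2b$ for some $b>0$. Suppose a point $z^\circ$ has $C(z^\circ)\le-b$ and $F(z^\circ)-\inf F\le R'$. Then a feasible $3\delta$-optimal point for $\min\{F:C\le0\}$ can be found from $O(\log(2+R'/\delta))$ minimizations of $F+\alpha C$ to accuracy $\delta$. Here $0\le\alpha\le(R'+\delta)/b$, and the returned points are assumed to have finite $C$.

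*Proof.* If the point returned for $\alpha=0$ is feasible, return it. Otherwise, note that the point for $\alpha=(R'+\delta)/b$ is feasible, by comparison with $z^\circ$. Bisection finds $\alpha_-<\alpha_+\le\alpha_-+\delta/b$ whose points satisfy $C(z_-)>0\ge C(z_+)$.

Mix $z_-$ and $z_+$ with weights that make the average of $C$ zero. The mixture is feasible by convexity. Each point satisfies $F(z_\pm)\le\mathrm{OPT}+\delta-\alpha_\pm C(z_\pm)$. Averaging bounds the mixture's objective by $\mathrm{OPT}+\delta+2b(\alpha_+-\alpha_-)\le\mathrm{OPT}+3\delta$. ∎

**Backups take time $\tilde O(S)$.** At radius zero, only $\mu^0$ is feasible for the listed divergences. For a finite positive radius, apply Lemma D.1 with $C=D-\rho$, $z^\circ=\mu^0$, $b=\rho$ and $R'=R$, where $R$ is as in Section 4.2. This leaves problems of minimizing $J+\alpha D$ over the simplex. An infinite radius is the case $\alpha=0$.

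Relax the simplex to the box $[0,1]^{\bar{\mathcal S}}$ with the constraint $\sum_s\mu(s)\le1$. This loses nothing, because missing mass can be added to $o$ without increasing the objective. Apply Lemma D.1 again with $z^\circ=\mu^0/2$ and $b=1/2$. Convexity and monotonicity give $f(t)\ge-2f(1/2)t$, so we may take $R'=R+(\lambda+\alpha)(2S+1)f(1/2)$.

What remains is $S+1$ separate convex problems on $[0,1]$. Each objective is a nonincreasing function plus a linear function of known slope. Ternary search brackets a minimizer. The right endpoint of the bracket is positive, and it is suboptimal by at most that slope times the bracket's width. All three nested searches take logarithmically many steps. The positive radii queried in Section 4.2 are at least $\theta\rho_s/(4A)$, so the same bound applies there.

**Local MDPs.** We use the following result of van den Brand et al. (2021). Consider an MDP with $n$ states, $m$ actions, discount $\bar\gamma$ and rewards bounded by $M$. With high probability, an $\epsilon'$-optimal policy can be computed in time $\tilde O(n^2m+n^{2.5})$, where the dependence on $M/((1-\bar\gamma)\epsilon')$ is polylogarithmic.

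Our local costs are $O(R)$. Take $\epsilon'=(1-\bar\gamma)\delta/2$, and evaluate the returned policy by solving a linear system, which takes $O(n^{2.5})$ operations with fast matrix multiplication. Accept its value if the Bellman residual is at most $(1-\bar\gamma)\delta$, and repeat otherwise. An accepted value is $\delta$-accurate, and the expected number of attempts is constant.

Substituting the sizes from Theorem 5.1, with $d=SA$ in the $(s,a)$-rectangular case, gives both running times. ∎
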